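# A short convergence proof for the feasible active set method for strictly convex quadratic problems with simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hungerländer and Rendl showed that their feasible variant of the Kunisch-Rendl active set method minimizes a strictly convex quadratic function under simple bounds in finitely many steps. A short proof of this theorem is given, for the unchanged algorithm and without further assumptions. It keeps their induction on the number of bounds, and otherwise needs only the gradient inequality and a step along one coordinate. A single lemma covers both recursive branches of the algorithm, and no index partitions or Schur complements occur. The same argument applies to box constraints $a\le x\le b$ with $a<b$.

**Key words.** active set methods; finite termination; quadratic programming; bound constraints

## 1 Introduction

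The subject of this note is the bound constrained problem

$$\min_x\ J(x):=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\le b, \tag{1}$$

with a symmetric positive definite matrix $Q$ of order $n$, $q\in\mathbb R^n$ and $b\in(\mathbb R\cup\{+\infty\})^n$. Infinite entries of $b$ are admitted because the algorithm under study deletes bounds as it runs.

Kunisch and Rendl [7] analyzed an infeasible active set method for (1), the KR-Algorithm, and proved finite termination under a diagonal dominance condition. Hintermüller et al. [3] identified the method as a semi-smooth Newton iteration and obtained global convergence for $M$-matrices. For general positive definite $Q$ it may cycle, see Curtis et al. [1]. Hungerländer and Rendl [5] removed this defect by making every iterate feasible and calling the method recursively whenever the objective fails to decrease. Their main result is that this modified KR-Algorithm always reaches the optimum in finitely many steps [5, Theorem 9], also under box constraints [5, Theorem 12].

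Later work treats other algorithms of the same family. These include an infeasible method with a combinatorial line search [6], an extension to linear complementarity problems with a $P$-matrix by Hungerländer et al. [4], and a randomized method by Gu and Gao [2]. For the modified KR-Algorithm itself, the proof in [5] is the only one known to us.

Our purpose is to simplify that proof. The induction on the number of bounds is taken from [5]. So is the observation that the current iterate is feasible but not optimal for the subproblem in which variables are fixed [5, Lemma 8]. Excluding cycles by strict descent is classical, see Polyak [9] and Lawson and Hanson [8]. What we add is that one descent argument serves both kinds of subproblem, and that descent alone forces a deleted bound to be satisfied. Nothing has to be known about the trial step except that it is feasible. No result from the literature is used in the proof.

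Section 2 states the algorithm and Section 3 contains the proof. Section 4 compares it with the original and records what else it yields. Box constraints are treated in the Appendix.

**Notation:** We put $\mathcal N:=\{1,\dots,n\}$ and $\mathcal M:=\{i\in\mathcal N: b_i<\infty\}$. The subvector of $x$ with indices in $\mathcal A$ is $x_{\mathcal A}$, and $e_k$ is the $k$-th unit vector. Inequalities between vectors hold componentwise.

## 2 The modified KR-Algorithm from [5]

For $\mathcal A\subseteq\mathcal M$ let $[x,\alpha]=\mathrm{KKT}(\mathcal A)$ be the solution of

$$\alpha=-\nabla J(x),\qquad x_{\mathcal A}=b_{\mathcal A},\qquad \alpha_{\mathcal N\setminus\mathcal A}=0. \tag{2}$$

It exists and is unique because the principal submatrices of $Q$ are nonsingular. We abbreviate to $x=\mathrm{KKT}(\mathcal A)$ when $\alpha$ is not needed. The set $\mathcal A$ is **primal feasible** if $x\le b$, and **optimal** if in addition $\alpha\ge0$.

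Any $\mathcal B\subseteq\mathcal M$ is enlarged to a primal feasible set $\mathrm{Feas}(\mathcal B)$ by the loop

$$\textbf{while } y=\mathrm{KKT}(\mathcal B)\text{ violates }y\le b:\qquad \mathcal B\leftarrow\mathcal B\cup\{i: y_i\ge b_i\}.$$

The loop is finite, since each pass adds a new element of $\mathcal M$. Table 1 shows the complete method.

---

**Input:** a problem (1) and any $\mathcal A\subseteq\mathcal M$. **Output:** an optimal set $\mathcal A$ and its point $x$.

$\mathcal A\leftarrow\mathrm{Feas}(\mathcal A)$; $[x,\alpha]=\mathrm{KKT}(\mathcal A)$.

**while** $\mathcal A$ is not optimal

- Trial step: $\mathcal B\leftarrow\mathrm{Feas}(\{i\in\mathcal A:\alpha_i\ge0\})$; $y=\mathrm{KKT}(\mathcal B)$.
- **Case 1:** $J(y)<J(x)$. Put $\mathcal A\leftarrow\mathcal B$.
- **Case 2:** $J(y)\ge J(x)$ and $\mathcal A=\{k\}$. Call the algorithm on the subproblem in which $b_k$ is replaced by $+\infty$, and let $\mathcal A$ be the set returned.
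- **Case 3:** $J(y)\ge J(x)$ and $|\mathcal A|>1$. Choose a nonempty $\mathcal A_0\subseteq\mathcal A$ that omits some $k\in\mathcal A$ with $\alpha_k<0$. Call the algorithm on the subproblem in which the variables in $\mathcal A_0$ are fixed at their bounds. If it returns $\mathcal B_0$, put $\mathcal A\leftarrow\mathcal A_0\cup\mathcal B_0$.
- $[x,\alpha]=\mathrm{KKT}(\mathcal A)$.

**endwhile**

---

Table 1: The modified KR-Algorithm. Recursive calls may use any starting set.

This is Table 5 of [5]. There the condition on $\mathcal A_0$ is written as $(\mathcal B_1\cup\mathcal J_1)\setminus\mathcal A_0\ne\emptyset$, and $\mathcal B_1\cup\mathcal J_1$ is by definition $\{i\in\mathcal A:\alpha_i<0\}$.

A primal feasible set $\mathcal A$ that is not optimal contains an index $k$ with $\alpha_k<0$. Hence one of the three cases applies to it, and $\mathcal A_0=\mathcal A\setminus\{k\}$ is always a possible choice in Case 3.

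Both subproblems are of type (1) and have fewer finite bounds. In Case 3 this is seen by substituting the fixed values, which leaves a principal submatrix of $Q$ as Hessian and an irrelevant additive constant. We view the points of this subproblem as vectors in $\mathbb R^n$ by appending the fixed values. In either case the point $z$ returned by the call equals $\mathrm{KKT}(\mathcal A)$ for the updated $\mathcal A$, because $z_i=b_i$ on that set and $\partial_iJ(z)=0$ outside it.

## 3 Convergence of the modified KR-Algorithm

Let $[x,\alpha]=\mathrm{KKT}(\mathcal A)$. By (2), the gradient inequality $J(v)-J(x)\ge\nabla J(x)^\top(v-x)$ for the convex function $J$ reads

$$J(v)-J(x)\ \ge\ \sum_{i\in\mathcal A}\alpha_i\,(b_i-v_i)\qquad\text{for all }v\in\mathbb R^n. \tag{3}$$

If $\mathcal A$ is optimal, the right hand side is nonnegative for $v\le b$, so $x$ solves (1). Otherwise the recursion makes progress.

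**Lemma 1.** *Let $\mathcal A$ be primal feasible but not optimal, let $[x,\alpha]=\mathrm{KKT}(\mathcal A)$, and let $z$ solve the subproblem of Case 2 or Case 3. Then $J(z)<J(x)$ and $z\le b$.*

*Proof.* In both cases the subproblem leaves unfixed a variable $k$ with $\alpha_k<0$. The points $x-te_k$, $t\ge0$, are therefore feasible for it. The derivative of $J(x-te_k)$ at $t=0$ is $\alpha_k$, so for small $t>0$

$$J(z)\le J(x-te_k)<J(x).$$

The only bound that is not imposed on $z$ is $z_k\le b_k$ in Case 2. There $\mathcal A=\{k\}$, and (3) gives $\alpha_k(b_k-z_k)\le J(z)-J(x)<0$. Hence $z_k<b_k$. □

This yields the main result of [5].

**Theorem 2.** *For every problem (1) with $Q$ positive definite, all starting sets and all permitted choices of $\mathcal A_0$, the modified KR-Algorithm stops after finitely many steps and returns the solution of (1).*

*Proof.* We use induction on $|\mathcal M|$. For $\mathcal M=\emptyset$ the empty set is optimal at once. Otherwise every recursive call stops and solves its subproblem, by the induction hypothesis. The main loop starts from a primal feasible set, and each pass produces a primal feasible set with a smaller value of $J$. This holds by the test in Case 1 and by Lemma 1 in the other cases. No subset of $\mathcal M$ can thus occur twice, so the loop ends. It ends with an optimal set, whose point solves (1) by (3). □

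## 4 Comments and Extensions

**Remark 1.** The analysis in [5] splits $\mathcal N$ into five classes according to the trial step. It shows by a Schur complement argument that this step changes the iterate, and it computes $J(y)-J(x)$ [5, Lemmas 6 and 7]. These facts describe the trial step, but termination does not depend on them: the outcome $y=x$ would simply lead to Case 2 or 3. In fact Theorem 2 and its proof remain valid if the trial step is replaced by any finite procedure that delivers a primal feasible set.

**Remark 2.** Even without those computations, [5] uses two different arguments for Cases 2 and 3. In Case 2 it is inferred from $\alpha_k<0$ that bound $k$ is inactive at the solution of (1) and may therefore be deleted. This is correct, but it needs a justification that uses $|\mathcal A|=1$. For instance, take

$$Q=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad q=\begin{pmatrix}1\\1\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\end{pmatrix}.$$

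The set $\{1,2\}$ is primal feasible with $\alpha_2=-1$, yet the second bound is active at the solution $(-1,0)^\top$.

Lemma 1 argues in the opposite direction. It starts from the solution of the subproblem, where the descent argument is already available, and gets the deleted bound from (3). The solution of (1) and the necessity of the Karush-Kuhn-Tucker conditions are never invoked. The set returned in Case 2 also has nonnegative multipliers, so it is optimal for (1) and the main loop ends immediately.

**Remark 3.** Positive definiteness served only to solve (2). Let $J:\mathbb R^n\to\mathbb R$ be any differentiable convex function that attains its minimum on each affine space $\{x:x_{\mathcal A}=b_{\mathcal A}\}$, $\mathcal A\subseteq\mathcal M$. Let $\mathrm{KKT}(\mathcal A)$ supply any exact minimizer $x$ on this space, with $\alpha=-\nabla J(x)$. Each set is now passed on together with its point, which is not recomputed.

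The subproblems inherit these hypotheses, and $J(x)$ still depends on $\mathcal A$ only. Section 3 therefore applies word for word, and a minimizer of $J$ over $x\le b$ is found after finitely many evaluations of $\mathrm{KKT}$. This covers $J(x)=\frac12\|Fx-g\|^2$ for a matrix $F$ of any rank.

## 5 Conclusion

Finite termination of the method of Hungerländer and Rendl rests on two facts. A negative multiplier gives a descent direction that remains available in the subproblem. If this multiplier belongs to the only index in the active set, every better point satisfies the corresponding bound. Induction on the number of bounds does the rest. Like the original proof, the argument assumes exact arithmetic and gives no polynomial bound on the running time.

## A APPENDIX

### A.1 Convergence under Box Constraints

Let the constraints be $a\le x\le b$, where $-\infty\le a_i<b_i\le+\infty$. (A variable with $a_i=b_i$ is a constant and is substituted beforehand.) The method of [5, Table 19] works with disjoint sets $\mathcal A$ and $\mathcal C$ of variables held at finite upper and lower bounds. System (2) becomes

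$$\alpha=-\nabla J(x),\qquad x_{\mathcal A}=b_{\mathcal A},\qquad x_{\mathcal C}=a_{\mathcal C},\qquad\alpha_{\mathcal N\setminus(\mathcal A\cup\mathcal C)}=0,$$

where $\alpha$ is the sum of the two multiplier vectors used in [5]. Call $k$ *wrong* if $k\in\mathcal A$ and $\alpha_k<0$, or if $k\in\mathcal C$ and $\alpha_k>0$. The pair $(\mathcal A,\mathcal C)$ is primal feasible if $a\le x\le b$, and optimal if moreover no index is wrong. Table 1 changes as follows.

- Feas adds the indices with $y_i\ge b_i$ to the first set and those with $y_i\le a_i$ to the second, until $a\le y\le b$. The sets stay disjoint because $a<b$, and their union grows in each pass.
- The trial step removes the wrong indices and applies Feas.
- Case 2 requires $\mathcal A\cup\mathcal C=\{k\}$. It deletes the bound at which $x_k$ is held, and the algorithm stops with the result of the recursive call.
- Case 3 requires $|\mathcal A\cup\mathcal C|>1$. It fixes at their current values the variables in a nonempty subset of $\mathcal A\cup\mathcal C$ that omits a wrong index $k$. The fixed indices are then added, each on its own side, to the pair returned by the call.

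**Theorem 3.** *Let $Q$ be positive definite and $a<b$. For all starting pairs and all permitted choices in Case 3, this algorithm stops after finitely many steps and returns the minimizer of $J$ over $a\le x\le b$.*

*Proof.* The gradient inequality now reads

$$J(v)-J(x)\ \ge\ \sum_{i\in\mathcal A}\alpha_i(b_i-v_i)+\sum_{i\in\mathcal C}\alpha_i(a_i-v_i), \tag{4}$$

so an optimal pair gives the minimizer.

Let $z$ solve the subproblem of Case 2 or 3 at a primal feasible pair that is not optimal, and let $k$ be a wrong index left unfixed. Replacing the variable $x_k$ by $-x_k$ if necessary, we may assume $k\in\mathcal A$. Since $a_k<b_k$, the point $x-te_k$ is feasible for the subproblem for small $t>0$, and $J(z)<J(x)$ follows as in Lemma 1.

In Case 3 the point $z$ lies in the box by construction. In Case 2, (4) gives $\alpha_k(b_k-z_k)<0$, so $z$ satisfies the deleted bound as well. The returned pair has no wrong index, so it is optimal and stopping is justified.

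Thus every pass produces a primal feasible pair with a smaller value of $J$. There are at most $3^n$ pairs, and both subproblems have fewer finite bounds, so the induction of Theorem 2 completes the proof. □
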